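\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A square-root law for reciprocal multiagent systems\\ under persistent excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ cooperative agents with mean-field scaling, where each link works for a fraction $\mu$ of every time window of length $T$. We assume that interactions are reciprocal up to a factor $K$, i.e.\ type-symmetric or cut-balanced. The known bounds on the time needed to halve the diameter are exponential either in $T$ or in $N$.

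We prove that this time is at most $C(T+1/\mu)e^{C\Phi}$, with $\Phi=\min\{T,\sqrt{\Gamma T},N\log(2K)\}$. Here $\Gamma=\log(2K)$ for type-symmetric weights and $\Gamma=\sqrt K\log(2K)$ for cut-balanced ones. The exponent is optimal up to a constant factor, jointly in $N,T,K$, when $K$ and $\mu$ stay away from $1$ and $N$ exceeds a constant.

As a consequence, the longest windows that guarantee consensus uniformly in $N$ have length of order $\Gamma^{-1}\log^2t$ at time $t$. We also treat Cucker--Smale systems with type-symmetric weights, and nonlinear systems with balanced weights and persistent algebraic connectivity.
\end{abstract}

\section{Introduction and main results}

A cooperative system reaches consensus if its agents communicate often enough. In practice links fail, sometimes for long periods, and one needs to know how much this slows down convergence. The basic model is
\begin{equation}\label{e-ODE}
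\dot x_i(t)=\frac1N\sum_{j=1}^N M_{ij}(t)\,(x_j(t)-x_i(t)),\qquad i=1,\dots,N,
\end{equation}
with $N\ge2$ and $x_i\in\R^d$. Throughout the article, the weights $M_{ij}:[0,+\infty)\to[0,1]$ are measurable and $M_{ii}=0$. We measure disagreement by the diameter $\D(t):=\max_{i,j}|x_i(t)-x_j(t)|$. The simplest guarantee of service is Persistent Excitation:
\begin{equation}\tag{PE}\label{PE}
\frac1T\int_t^{t+T}M_{ij}(s)\,ds\ge\mu\qquad\text{for all }t\ge0\text{ and }i\ne j.
\end{equation}

Moreau \cite{Moreau} proved exponential convergence as soon as the links satisfying this inequality form a graph with a globally reachable node. Ancona, Bentaibi and Rossi \cite{ABR} made the rate explicit. Under \eqref{PE}, their estimate halves the diameter in a time of order $(T+N/\mu)e^{2T}$. They conclude with two questions: what is the minimum level of service that ensures consensus or flocking, and what rate holds under a condition on the algebraic connectivity?

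We answer these questions for large populations with reciprocal interactions, in the two classical senses studied by Hendrickx and Tsitsiklis \cite{HT}.

\begin{definition}[Reciprocity]\label{d-rec}
Let $K\ge1$. The weights are \emph{type-symmetric} if, for almost every $t$,
\begin{equation}\tag{TS}\label{TS}
M_{ij}(t)\le KM_{ji}(t)\qquad\text{for all }i,j.
\end{equation}
They are \emph{cut-balanced} if, for almost every $t$,
\begin{equation}\tag{CB}\label{CB}
\sum_{i\in S,\,j\notin S}M_{ij}(t)\le K\sum_{i\in S,\,j\notin S}M_{ji}(t)\qquad\text{for all }S\subset\{1,\dots,N\}.
\end{equation}
We set
\[
\Gamma:=\log(2K)\ \text{ in case \eqref{TS}},\qquad \Gamma:=\sqrt K\log(2K)\ \text{ in case \eqref{CB}}.
\]
A statement about \emph{$K$-reciprocal} weights is meant for each of the two classes, with the corresponding $\Gamma$.
\end{definition}

Clearly \eqref{TS} implies \eqref{CB}. A constant $K>1$ arises even when failures are perfectly symmetric, as soon as agents weigh each other differently, as in the Motsch--Tadmor model \cite{MT}.

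\begin{definition}[Halving time]
We denote by $\tau=\tau(N,T,\mu,K)$ the smallest time such that $\D(\tau)\le\D(0)/2$ for all solutions of \eqref{e-ODE} and all $K$-reciprocal weights satisfying \eqref{PE}.
\end{definition}

The hypotheses are invariant under time shifts and $\D$ is nonincreasing. Hence
\begin{equation}\label{e-decay}
\D(t)\le2^{1-t/\tau}\,\D(0)\qquad\text{for all }t\ge0.
\end{equation}
Two bounds on $\tau$ are available. The one in \cite{ABR} ignores reciprocity and is exponential in $T$. The one coming from \cite{HT,MG} uses reciprocity, but is at least exponential in $N$. One might then expect reciprocity to be of no help in a large population. Our main result shows that there is a third regime, and that there are no others.

\begin{theorem}[Main result - 1st order linear systems]\label{t-main}
Let $N\ge2$, $T>0$, $\mu\in(0,1]$, $K\ge1$, and define
\[
\Phi:=\min\big\{\,T,\ \sqrt{\Gamma T},\ N\log(2K)\,\big\}.
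\]
\begin{enumerate}
\item[(i)] There is a universal constant $C$ such that
\[
\tau\le C\Big(T+\frac1\mu\Big)e^{C\Phi}.
\]
\item[(ii)] Let $0<\mu_0<1<K_0$. There is $c=c(\mu_0,K_0)>0$ such that, if $\mu\le\mu_0$, $K\ge K_0$ and $N\ge1/c$, then
\[
\tau\ge\tau_0:=c\Big(\frac1\mu+Te^{c\Phi}\Big).
\]
More precisely, there are $T$-periodic, $K$-reciprocal weights satisfying \eqref{PE}, and a solution with $\D(kT)\ge2^{-kT/\tau_0}\D(0)>0$ for all $k\in\mathbb N$.
\end{enumerate}
\end{theorem}

Fix $\mu<1$, let $K\ge2$ and let $T\ge\Gamma$ be large. Up to constants depending only on $\mu$, the theorem gives
\[
\log\sup_N\tau\asymp\sqrt{T\log K}\ \text{ under \eqref{TS}},\qquad
\log\sup_N\tau\asymp K^{1/4}\sqrt{T\log K}\ \text{ under \eqref{CB}}.
\]
The two notions of reciprocity, which give the same qualitative theory in \cite{HT}, thus have different rates.

The upper bound extends to the nonlinear model of \cite{ABR}, that is
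\begin{equation}\label{e-NL}
\dot x_i=\frac{\lambda_i(x)}N\sum_{j=1}^NM_{ij}(t)\,\phi_{ij}(x_i,x_j)\,(x_j-x_i),
\end{equation}
with $\lambda_i,\phi_{ij}$ locally Lipschitz and strictly positive. Let $0<\underline m\le\overline m$ be bounds for the products $\lambda_i\phi_{ij}$ when all agents lie in the convex hull of the initial positions.

\begin{corollary}\label{c-main}
Let the weights be $K$-reciprocal and satisfy \eqref{PE}. Then solutions of \eqref{e-NL} satisfy
\[
\D(t)\le2^{1-\overline mt/\tau'}\D(0),\qquad
\tau':=\tau\big(N,\ \overline mT,\ \mu\underline m/\overline m,\ K\overline m/\underline m\big).
\]
\end{corollary}

The square-root law does not require all links to work. It is enough that every cut is crossed by a fixed proportion of its links, on average:
\begin{equation}\tag{E}\label{E}
\frac1T\int_t^{t+T}\sum_{i\in S,\,j\notin S}M_{ij}(s)\,ds\ge\mu\,|S|\,(N-|S|)\qquad\text{for all }t\ge0\text{ and all }S.
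\end{equation}
This follows from \eqref{PE}. For balanced weights, it also follows if the averaged graphs have algebraic connectivity at least $\mu$; see Section \ref{s-alg}.

\begin{theorem}[Algebraic connectivity]\label{t-alg}
Let the weights be $K$-reciprocal and satisfy \eqref{E}. Then solutions of \eqref{e-ODE} satisfy \eqref{e-decay} with $\tau$ replaced by
\[
\exp\Big(C\mu^{-3}\big(\Gamma+\sqrt{\Gamma T}\big)\Big),
\]
where $C$ is universal. The same holds for \eqref{e-NL}, with the substitutions of Corollary \ref{c-main}.
\end{theorem}

We now let the service deteriorate with time. For fixed $N$, reciprocity and $\int_0^\infty M_{ij}=+\infty$ already imply consensus \cite{HT}. If convergence must be uniform in $N$, there is instead a threshold. For $A>0$, set
\[
T_A(t):=1+A\log^2(1+t),
\]
and consider the guarantee
\begin{equation}\label{e-service}
\int_t^{t+T_A(t)}M_{ij}(s)\,ds\ge\mu\qquad\text{for all }t\ge0\text{ and }i\ne j.
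\end{equation}

\begin{theorem}[Minimum level of service]\label{t-service}
\leavevmode
\begin{enumerate}
\item[(i)] There is a universal $c_*>0$ with the following property. If $A\le c_*/\Gamma$ and the weights are $K$-reciprocal and satisfy \eqref{e-service} with $\mu\in(0,1]$, then solutions of \eqref{e-ODE} satisfy
\[
\D(t)\le C(K,\mu)\,e^{-\sqrt t}\,\D(0).
\]
\item[(ii)] Let $0<\mu_0<1<K_0$. There is $C_*=C_*(\mu_0,K_0)$ such that, if $K\ge K_0$ and $A\ge C_*/\Gamma$, the following holds for some $\delta>0$. For every $t^*>0$ there are $N$, $K$-reciprocal weights with
\[
\int_t^{t+T_A(t)}M_{ij}(s)\,ds\ge\mu_0\,T_A(t)\qquad\text{for all }t\ge0\text{ and }i\ne j,
\]
and a solution of \eqref{e-ODE} with $\D(t^*)\ge\delta\,\D(0)>0$.
\end{enumerate}
\end{theorem}

Thus a fixed amount of communication per window suffices below the threshold. Above it, even links that work $99\%$ of the time in each window are not enough.

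We finally consider the Cucker--Smale model \cite{CS} with lack of connection:
\begin{equation}\label{e-CS}
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j=1}^N\frac{M_{ij}(t)}{(1+|x_i-x_j|^2)^\beta}\,(v_j-v_i).
\end{equation}
We write $\D_X,\D_V$ for the diameters of positions and velocities.

\begin{theorem}[Main result - 2nd order systems]\label{t-CS}
Let $0\le\beta<1/2$ and $\Gamma=\log(2K)$. Assume \eqref{TS} and \eqref{e-service}, with $\mu\in(0,1]$ and $A\le c_*(1-2\beta)^2/\Gamma$. Then all solutions of \eqref{e-CS} flock. If $\D_X(0),\D_V(0)\le r_0$, then
\[
\D_V(t)\le C'\exp\big(-t^{1/2-\beta}\big)\,\D_V(0),\qquad \D_X(t)\le C',
\]
where $C'$ depends only on $K,\mu,\beta,r_0$.

If instead $\mu\le\mu_0$, $K\ge K_0$ and $A\ge C_*/\Gamma$, no estimate $\D_V(t)\le f(t)\D_V(0)$ with $f(t)\to0$ holds uniformly over $N$ and over these weights and data.
\end{theorem}

We briefly explain the square root. Split the population into about $h$ groups, arranged in a chain. Unequal reciprocal weights damp a disturbance by a constant factor at each level, so the end of the chain is insulated up to $e^{-ch}$. Since all pairs must interact, the groups have to circulate through the chain. Two groups influence each other at rate $1/h$, so that one step takes time $h$ and a full turn takes time $h^2$. A window of length $T$ therefore allows $h\approx\sqrt T$.

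The main difficulty is to show that nothing worse can happen. A single agent can approach the minimum like $e^{-ct}$, so barriers for individual agents, as used in \cite{ABR}, cannot give the result. We prove a \emph{collective barrier}, which controls all agents but a few. It is based on a monotone regression of the ordered positions.

The article is organized as follows. Section \ref{s-coop} collects basic facts and the two known regimes. Section \ref{s-main} proves Theorem \ref{t-main}(i) and Corollary \ref{c-main}. Section \ref{s-add} proves Theorem \ref{t-alg} and the positive parts of Theorems \ref{t-service} and \ref{t-CS}. Section \ref{s-ex} contains the examples that prove all the lower bounds, and a comparison with earlier work. Section \ref{s-concl} lists open questions.

\section{Cooperative systems}\label{s-coop}

In this section, we recall the standard properties of \eqref{e-ODE} that we need. In Sections \ref{s-coop}--\ref{s-add}, the letter $C$ denotes a universal constant that may change from line to line. We also set
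\[
a:=\min\{\mu T,1\},\qquad\text{so that}\qquad T/a\le T+1/\mu.
\]

\subsection{Contractivity and reduction to dimension one}\label{s-red}

Solutions are meant in the Carath\'eodory sense. They are global and locally Lipschitz, and the convex hull of the positions is nonincreasing in time, see e.g.\ \cite[Section 2]{ABR}.

The projection of a solution of \eqref{e-ODE} on a unit vector is a scalar solution with the same weights. Affine images of scalar solutions are solutions too. Hence, to prove $\D(t)\le(1-\kappa)\D(0)$ for all solutions, it is enough to prove $\D(t)\le1-\kappa$ for scalar solutions with values in $(0,1)$. We call them \emph{normalized}. If $x$ is normalized, so is $1-x$. If such an estimate holds for all admissible weights, then $\tau\le\lceil1/\kappa\rceil t$.

We use several times the following fact: two Lipschitz functions have the same derivative almost everywhere on the set where they coincide.

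\begin{lemma}\label{l-elem}
Let $u$ be a positive scalar solution on $[0,T]$. Let $H$ be a set of agents with $u_j\ge\zeta$ on $[0,T]$ for all $j\in H$. Then, for every agent $i$:
\begin{enumerate}
\item[(a)] $\displaystyle\max_{[0,T]}u_i\ge\frac{\zeta}{(1+T)N}\sum_{j\in H}\int_0^TM_{ij}(t)\,dt$;
\item[(b)] if $u_i(s)\ge\zeta'$ for some $s\in[0,T]$ and $0<\zeta'\le\zeta$, then $u_i(T)\ge\zeta'\exp(-T|H^c|/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate $\dot u_i+u_i\ge\frac\zeta N\sum_{j\in H}M_{ij}$ on $[0,T]$. For (b), observe that agents in $H$ pull $u_i$ upwards whenever $u_i\le\zeta'$. At such times $\dot u_i\ge-\frac{|H^c|}Nu_i$.
\end{proof}

\subsection{Short windows and small populations}

The next bounds are essentially known. The first uses individual barriers as in \cite{ABR}, and the second uses a weighted sum of ordered positions as in \cite{HT}. We prove them in the form that we need.

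\begin{proposition}\label{p-known}
It holds $\tau\le2e^T\,T/a$ and $\tau\le9N(2K)^N\,T/a$.
\end{proposition}

\begin{proof}
Let $x$ be normalized. From $\dot x_i\ge-x_i+\frac1N\sum_jM_{ij}x_j$ we first get $x_j(t)\ge e^{-t}x_j(0)$, and then
\[
x_i(T)\ge e^{-T}\Big(x_i(0)+\frac{\mu T}N\sum_{j\ne i}x_j(0)\Big)\ge\frac{ae^{-T}}N\sum_jx_j(0).
\]
The same estimate for $1-x$ gives $\D(T)\le1-ae^{-T}$. This proves the first bound.

For the second, let $F(t):=\sum_{k=1}^N(2K)^{-k}x_{(k)}(t)\in[0,1]$, where $x_{(k)}$ is the $k$-th smallest position. At a given time, label the agents in increasing order. Set $g_k:=x_{k+1}-x_k$ and $U_k:=\sum_{i\le k<j}M_{ij}$. By \eqref{CB}, for almost every time
\[
N\dot F=\sum_{k<N}g_k\Big(\sum_{i\le k<j}(2K)^{-i}M_{ij}-\sum_{j\le k<i}(2K)^{-i}M_{ij}\Big)\ge\frac12\sum_{k<N}(2K)^{-k}g_kU_k.
\]
The quantity $\mathcal A:=\frac1N\sum_{i,j}M_{ij}|x_i-x_j|$ is at most $\frac{2K}N\sum_kg_kU_k\le2(2K)^N\dot F$. Hence $\int_0^\infty\mathcal A\le2(2K)^N$.

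Consider a window $[kT,(k+1)T]$ with $\D(kT)>1/2$, and note that $\sum_i|\dot x_i|\le\mathcal A$. Either $\int\mathcal A\ge1/4$ on this window, or the two initially extreme agents stay at distance at least $1/4$. In the latter case \eqref{PE} gives $\int\mathcal A\ge\mu T/(4N)$. There are thus at most $8N(2K)^N/a$ such windows.
\end{proof}

\section{Proof of main result}\label{s-main}

In this section, we prove the bound with exponent $\sqrt{\Gamma T}$. By Proposition \ref{p-known}, we may assume $T\ge\Gamma$. We set
\[
\nu:=\sqrt{T/\Gamma}\ge1,\qquad\text{so that}\qquad \Gamma\nu=T/\nu=\sqrt{\Gamma T}.
\]
In Section \ref{s-static} we derive from reciprocity an inequality at a fixed time. In Section \ref{s-barrier} we turn it into the collective barrier. Persistent excitation enters only in Section \ref{s-proof}.

\subsection{Estimates and reciprocity}\label{s-static}

Fix $\eta\in(0,1/3]$. Let $q:=1$ in case \eqref{TS} and $q:=\lceil\sqrt K\rceil$ in case \eqref{CB}. Define $Q$ and $p$ by
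\[
Q:=(16K/\eta)^2,\qquad Q^{2qp}=2.
\]
Then $p\le1/2$ and $1/p\le C\Gamma/\eta$. Moreover,
\begin{equation}\label{e-Q}
8Ks^p\le\frac{8Ks}{\sqrt Q}=\frac{\eta s}2\le\eta(s-1)\qquad\text{for all }s\ge Q.
\end{equation}
Given $\gamma>0$, we use the weights $w_k:=e^{-\gamma(k-1)}$. The next lemma bounds the total downward pull on the $r$ lowest agents by a small fraction of the upward pull, plus an error.

\begin{lemma}\label{l-static}
Let $M\in[0,1]^{N\times N}$ be $K$-reciprocal. Let $0<u_1\le\dots\le u_N$, and set $z_i:=u_i^p$ and $v_i:=w_iz_i$. Then, for every $r\le N$,
\begin{equation}\label{e-static}
\sum_{i\le r}v_i\sum_{j<i}M_{ij}\ \le\ \eta\sum_{i\le r}v_i\sum_{j>i}M_{ij}\Big(\frac{u_j}{u_i}-1\Big)+\frac6\gamma\sum_{i\le r}v_i.
\end{equation}
\end{lemma}

\begin{proof}
Call a pair $j<i\le r$ \emph{near} if $z_i<4z_j$, and \emph{far} otherwise. A near pair satisfies $v_i\le4e^{-\gamma(i-j)}v_j$. Summing first over $i$, near pairs contribute at most $\frac4\gamma\sum_{j\le r}v_j$ to the left-hand side.

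\emph{Far pairs under \eqref{TS}.} Here $u_i/u_j\ge4^{1/p}\ge Q$. By \eqref{e-Q},
\[
v_iM_{ij}\le Kv_j\Big(\frac{u_i}{u_j}\Big)^pM_{ji}\le\eta\,v_jM_{ji}\Big(\frac{u_i}{u_j}-1\Big).
\]
Summing over far pairs gives \eqref{e-static}.

\emph{Far pairs under \eqref{CB}.} For $l\in\mathbb Z$, let $B_l:=\{i:2^l\le z_i<2^{l+1}\}$ and $n_l:=|B_l|$. We only consider those $l$ for which $B_{l+1}$ contains an index not exceeding $r$, and we set $k_l:=\min B_{l+1}\le r$.

In the variable $u$, the band $B_l$ corresponds to an interval whose endpoints have ratio $2^{1/p}=Q^{2q}$. Split it into $q$ intervals of the form $[\theta/Q,\theta Q)$. One of them, say $[\theta_l/Q,\theta_lQ)$, contains at most $n_l/q$ agents. Let $S_l:=\{i:u_i<\theta_l\}\subset\{1,\dots,k_l-1\}$.

A far pair with $i\in B_{l+1}$ has $z_j<2^l$, so that $j\in S_l$ and $i\notin S_l$. Moreover $v_i\le2^{l+2}w_{k_l}$. By \eqref{CB}, these pairs contribute at most
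\begin{equation}\label{e-band}
K\,2^{l+2}w_{k_l}\sum_{i\in S_l,\,j\notin S_l}M_{ij}.
\end{equation}
We split the terms of \eqref{e-band} into two classes.

If $u_j<Qu_i$, then both agents lie in $[\theta_l/Q,\theta_lQ)$, on opposite sides of $\theta_l$. There are at most $n_l^2/(4q^2)\le n_l^2/(4K)$ such pairs, so they contribute at most $2^lw_{k_l}n_l^2$. Since $B_l=\{k_l-n_l,\dots,k_l-1\}$, we have
\[
\sum_{i\in B_l}v_i\ge2^lw_{k_l}\sum_{k=1}^{n_l}e^{\gamma k}\ge2^lw_{k_l}\frac{\gamma n_l^2}2.
\]
After summing over $l$, this class contributes at most $\frac2\gamma\sum_{i\le r}v_i$.

If $u_j\ge Qu_i$, the pair $(i,j)$ may appear in \eqref{e-band} for several $l$. Each of them satisfies $i<k_l\le r$ and $2^l\le z_j$. The total coefficient of $M_{ij}$ is thus at most $8Kw_iz_j=8Kv_i(u_j/u_i)^p$. By \eqref{e-Q}, this is at most $\eta v_i(u_j/u_i-1)$. Adding the three contributions gives \eqref{e-static}.
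\end{proof}

\subsection{Barrier functions}\label{s-barrier}

The quantity $v_i$ jumps when two agents cross, so it cannot be followed along a trajectory. We replace it with its isotonic regression, a classical tool in statistics \cite{BBBB}.

Let $\Pi$ be the Euclidean projection of $\R^N$ on the cone of nondecreasing vectors. A \emph{block} is a maximal interval of indices on which $\Pi v$ is constant. Given $z\in(0,+\infty)^N$, choose a permutation $\pi$ with $z_{\pi(1)}\le\dots\le z_{\pi(N)}$, and define
\[
v_k:=w_kz_{\pi(k)},\qquad Y_{\pi(k)}(z):=(\Pi v)_k.
\]

\begin{lemma}\label{l-Y}
The map $Y$ does not depend on the choice of $\pi$ and is Lipschitz. On each block, $\Pi v$ equals the average of $v$ over the block. Moreover:
\begin{enumerate}
\item[(a)] $Y_i(z)\le z_i$ for all $i$;
\item[(b)] if at most $m$ coordinates of $z$ are below $\zeta$, and $z_i\ge\zeta$, then $Y_i(z)\ge\zeta e^{-\gamma m}/(1+\gamma N)$.
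\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ belong to the block $[k_-,k_+]$. We remain in the cone if we slightly lower $\Pi v$ on $[k_-,k]$, or slightly raise it on $[k,k_+]$. Minimality of the distance to $v$ then gives
\begin{equation}\label{e-iso}
\avg_{[k,k_+]}v\ \le\ (\Pi v)_k\ \le\ \avg_{[k_-,k]}v.
\end{equation}
The choices $k=k_-$ and $k=k_+$ give the statement on averages.

If $k$ and $k+1$ lie in different blocks, \eqref{e-iso} gives $v_k\le(\Pi v)_k<(\Pi v)_{k+1}\le v_{k+1}$. A tie $z_{\pi(k)}=z_{\pi(k+1)}$ gives instead $v_k>v_{k+1}$. Hence tied agents share a block, and $Y$ is well defined. It is $1$-Lipschitz on each of the finitely many relatively closed convex regions defined by an ordering. It is therefore $1$-Lipschitz.

Statement (a) follows from the right inequality in \eqref{e-iso} and from $w_k\le1$. For (b), let $k\le m+1$ be the first rank with $z_{\pi(k)}\ge\zeta$. By the left inequality in \eqref{e-iso},
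\[
Y_i(z)\ge(\Pi v)_k\ge\zeta w_k\cdot\frac1N\sum_{l=0}^{N-1}e^{-\gamma l}\ge\zeta e^{-\gamma m}\,\frac{1-e^{-\gamma N}}{\gamma N}\ge\frac{\zeta e^{-\gamma m}}{1+\gamma N}.\qedhere
\]
\end{proof}

We can now prove the key estimate. It uses no connectivity assumption.

\begin{proposition}[Collective barrier]\label{p-barrier}
Let $T\ge\Gamma$, $\eta\in(0,1/3]$, $\epsilon\in(0,1]$ and $\zeta>0$. Let $u$ be a positive scalar solution of \eqref{e-ODE} on $[0,T]$, with $K$-reciprocal weights. Assume that at most $m$ agents start below $\zeta$, where $m\le\epsilon N$ is a real number. Then, except for at most $3\eta m$ agents $i$, it holds
\[
u_i(s)\ge\zeta\quad\Longrightarrow\quad u_i(t)\ge\zeta e^{-\Lambda(\epsilon)}\qquad\text{for all }0\le s\le t\le T.
\]
Here, with a universal constant $C_0$,
\[
\Lambda(\epsilon):=\frac{C_0\Gamma}\eta\Big(\nu\sqrt\epsilon+\log\frac{2\nu}\epsilon\Big).
\]
\end{proposition}

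\begin{proof}
By scaling, let $\zeta=1$. Set
\[
\omega:=\frac\nu{\sqrt\epsilon},\qquad\gamma:=\frac\omega N,\qquad\sigma:=\frac{6p}{\eta\omega},\qquad z_i:=u_i^p,\qquad y(t):=e^{\sigma t}\,Y(z(t)).
\]
The curve $y$ is Lipschitz on $[0,T]$.

\emph{Step 1: downward motion is small compared with net upward motion.} Fix a level $\alpha>0$ and let $f_i:=\min\{y_i,\alpha\}$. Writing $s_-:=\max\{-s,0\}$, we claim that
\begin{equation}\label{e-down}
\sum_i(\dot f_i)_-\le\frac\eta{1-\eta}\sum_i\dot f_i\qquad\text{almost everywhere.}
\end{equation}
Split $[0,T]$ into finitely many measurable sets on which the permutation $\pi$ and the blocks are fixed. Consider one of these sets, and relabel so that $\pi$ is the identity. On this set, if $i$ belongs to the block $B$, then $y_i$ coincides with the Lipschitz function $e^{\sigma t}\avg_{k\in B}(w_kz_k)$. Moreover,
\[
w_k\dot z_k=\frac pNv_k\sum_jM_{kj}\Big(\frac{u_j}{u_k}-1\Big).
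\]
Therefore $\dot y_i\ge e^{\sigma t}\avg_{k\in B}(G_k-L_k)$ almost everywhere on the set, where
\[
G_k:=\sigma v_k+\frac pNv_k\sum_{j>k}M_{kj}\Big(\frac{u_j}{u_k}-1\Big)\ge0,\qquad
L_k:=\frac pNv_k\sum_{j<k}M_{kj}\ge0.
\]
The agents with $y_i<\alpha$ form an initial segment $\{1,\dots,r\}$, which is a union of blocks. The other agents have $\dot f_i=0$ almost everywhere. Hence
\[
\sum_i(\dot f_i)_-\le e^{\sigma t}\sum_{k\le r}L_k,\qquad
\sum_i\dot f_i\ge e^{\sigma t}\sum_{k\le r}(G_k-L_k).
\]
By Lemma \ref{l-static} and the choice of $\sigma$, it holds $\sum_{k\le r}L_k\le\eta\sum_{k\le r}G_k$. This proves \eqref{e-down}.

\emph{Step 2: few agents fall.} Let $\alpha\le\alpha_1:=e^{-\gamma m}/(1+\omega)$. By Lemma \ref{l-Y}(b), all agents with $u_i(0)\ge1$ have $f_i(0)=\alpha$. Thus $\sum_i(f_i(T)-f_i(0))\le\alpha m$, and \eqref{e-down} gives
\[
\sum_i\int_0^T(\dot f_i)_-\,dt\le\frac32\eta\alpha m.
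\]
Say that $i$ \emph{falls from $\alpha$} if $y_i(s)\ge\alpha$ and $y_i(t)<\alpha/2$ for some $s\le t$. Each such agent contributes at least $\alpha/2$ to the last sum. Hence at most $3\eta m$ agents fall from $\alpha$.

\emph{Step 3: return to the original variables.} First take $\alpha=\alpha_1$. By Lemma \ref{l-Y}(a), an agent with $u_i(0)\ge1$ that does not fall from $\alpha_1$ satisfies
\[
z_i(t)\ge\zeta_1:=\tfrac12\alpha_1e^{-\sigma T}\qquad\text{for all }t\in[0,T].
\]
So, at every time, at most $m+3\eta m\le2m$ coordinates of $z$ are below $\zeta_1$.

Now take $\alpha=\alpha_2:=\zeta_1e^{-2\gamma m}/(1+\omega)\le\alpha_1$. By Lemma \ref{l-Y}(b), at any time $s$ the inequality $u_i(s)\ge1$ implies $y_i(s)\ge\alpha_2$. If $i$ does not fall from $\alpha_2$, then for all $t\ge s$
\[
z_i(t)\ge\tfrac12\alpha_2e^{-\sigma T}=\frac{e^{-3\gamma m-2\sigma T}}{(2+2\omega)^2}.
\]
Recall that $\gamma m\le\nu\sqrt\epsilon$, $1/p\le C\Gamma/\eta$ and $T/\omega=\Gamma\nu\sqrt\epsilon$. We conclude that
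\[
-\log u_i(t)\le\frac{3\gamma m+2\log(2+2\omega)}p+\frac{12T}{\eta\omega}\le\Lambda(\epsilon).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t-main}(i) and Corollary \ref{c-main}}\label{s-proof}

The barrier leaves some agents uncontrolled, and we remove them over several windows. The cost $\Gamma\nu\sqrt\epsilon$ of a window decreases with the proportion $\epsilon$ of remaining agents, so the costs add up to $C\Gamma\nu$.

\begin{proof}[Proof of Theorem \ref{t-main}(i)]
If $\Phi$ equals $T$ or $N\log(2K)$, we use Proposition \ref{p-known}. Otherwise $T\ge\Gamma$ and $\Phi=\Gamma\nu$. Let $x$ be normalized, and set
\[
\eta:=\tfrac1{30},\qquad J:=\lceil\log_2\nu\rceil,\qquad L:=3J+3.
\]

\emph{Step 1: choice of a side and of a starting time.} Window $k$ is the interval $[kT,(k+1)T]$. We call it \emph{good} for a solution $u$ if at least $N/2$ agents have $u_i(kT)\ge1/2$. Each window is good for $x$ or for $1-x$. Choose $u\in\{x,1-x\}$ for which at least half of the first $3L$ windows are good.

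There exists $k_0<3L$ such that, for each $j\le L$, at least $j/3$ of the windows $k_0,\dots,k_0+j-1$ are good. This is a simple form of Pliss's lemma \cite{Pliss}. Indeed, otherwise we could cover $\{0,\dots,3L-1\}$ by consecutive disjoint intervals of length at most $L$, each with less than one third of good windows. Their total length is at most $4L$. This would give fewer than $4L/3<3L/2$ good windows, a contradiction.

We shift time so that $k_0=0$.

\emph{Step 2: in a good window, every agent is lifted at least once.} Apply Proposition \ref{p-barrier} with $\zeta=1/2$, $m=N/2$ and $\epsilon=1$. At least $N/4$ agents stay above $\frac12e^{-\Lambda(1)}$ during the whole window. By \eqref{PE} and Lemma \ref{l-elem}(a), every agent satisfies $u_i\ge\zeta_0$ at some time of the window, where
\[
\zeta_0:=\frac{a\,e^{-\Lambda(1)}}{8(1+T)}.
\]

\emph{Step 3: the number of low agents decreases.} Let $m_0:=N$. Set $m_{j+1}:=m_j/10$ if window $j$ is good, and $m_{j+1}:=11m_j/10$ otherwise. By Step 1, for $j\le L$,
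\[
m_j\le N\,(0.1\cdot1.1^2)^{j/3}\le2^{-j}N.
\]
Define $\zeta_{j+1}:=\zeta_je^{-\Lambda(2^{-j})}$. We claim that, for $j\le L$, at most $m_j$ agents are below $\zeta_j$ at time $jT$.

This is trivial for $j=0$. Assume it for $j$, and apply Proposition \ref{p-barrier} on window $j$ with $\zeta_j$, $m_j$ and $\epsilon=2^{-j}$. An agent that ends below $\zeta_{j+1}$ is either one of the at most $m_j/10$ exceptions, or stays below $\zeta_j$ during the whole window. There are at most $m_j$ agents of the second kind. By Step 2, there are none if the window is good. This proves the claim.

\emph{Step 4: the last agents.} At least $J+1$ of the windows $0,\dots,L-1$ are good. One of them thus has index $j\ge J$. By Proposition \ref{p-barrier}, all but $11m_j/10\le2N/\nu$ agents stay above $\zeta_{j+1}$ during this window. By Step 2, every agent reaches $\zeta_0\ge\zeta_{j+1}$ in it. Lemma \ref{l-elem}(b) gives
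\[
\min_iu_i((j+1)T)\ge\kappa:=\zeta_L\,e^{-2T/\nu}.
\]
Since $L\le C\log(2\nu)$, we have
\[
\sum_{j<L}\Lambda(2^{-j})\le C\Gamma\big(\nu+\log^2(2\nu)\big)\le C\Gamma\nu.
\]
Moreover $T\ge\Gamma\ge\log2$, so both $8(1+T)$ and $L$ are at most $e^{C\Gamma\nu}$. Hence $\kappa\ge ae^{-C\Gamma\nu}$.

In the original time, we have proved $\D(4LT)\le1-\kappa$. Therefore $\tau\le4LT\lceil1/\kappa\rceil\le(T/a)e^{C\Gamma\nu}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c-main}]
We use the reduction of \cite[Section 2.2]{ABR}. The curve $t\mapsto x(t/\overline m)$ solves \eqref{e-ODE} with the weights $\lambda_i\phi_{ij}M_{ij}/\overline m\in[0,1]$, evaluated along the trajectory at time $t/\overline m$. These weights are reciprocal with constant $K\overline m/\underline m$. They satisfy \eqref{PE} with parameters $(\overline mT,\mu\underline m/\overline m)$. We conclude by \eqref{e-decay}.
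\end{proof}

\section{Additional results}\label{s-add}

In this section, we apply the previous estimates under weaker guarantees of service.

\subsection{Algebraic connectivity}\label{s-alg}

A matrix $W$ is \emph{balanced} if $\sum_jW_{ij}=\sum_jW_{ji}$ for all $i$. This is equivalent to \eqref{CB} with $K=1$. As in \cite{BS}, its algebraic connectivity is the largest $\lambda_2$ such that
\[
\frac1{2N^2}\sum_{i,j}W_{ij}|f_i-f_j|^2\ge\frac{\lambda_2}N\sum_i|f_i-\bar f|^2\qquad\text{for all }f\in\R^N,
\]
where $\bar f$ is the mean of $f$. Choosing the indicator of $S$ gives $\sum_{i\in S,j\notin S}W_{ij}\ge\lambda_2|S|(N-|S|)$. Thus balanced weights whose window averages have $\lambda_2\ge\mu$ satisfy \eqref{E}.

\begin{proof}[Proof of Theorem \ref{t-alg}]
Condition \eqref{E} is preserved if we replace $T$ by an integer multiple. We may then assume $T\ge\Gamma$, and prove the bound $\exp(C\mu^{-3}\Gamma\nu)$.

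Let $x$ be normalized. Choose $u\in\{x,1-x\}$ such that at most $N/2$ agents start below $\zeta_0:=1/2$. Set
\[
\eta:=\frac\mu{12},\qquad\epsilon_j:=\Big(1-\frac\mu4\Big)^j,\qquad
\zeta_j':=\frac\mu{24}\zeta_je^{-\Lambda(\epsilon_j)},\qquad\zeta_{j+1}:=\zeta_j'e^{-\Lambda(\epsilon_j)}.
\]
We prove by induction that $S:=\{i:u_i(jT)<\zeta_j\}$ has cardinality $m\le\epsilon_jN/2$.

Assume this for $j$, and let $W$ be the average of $M$ on window $j$. By Proposition \ref{p-barrier}, there is $H\subset S^c$ with $|S^c\setminus H|\le\mu m/4\le\mu|S^c|/4$, whose agents stay above $\zeta_je^{-\Lambda(\epsilon_j)}$ during the window.

For $i\in S$, the numbers $|S^c|^{-1}\sum_{k\notin S}W_{ik}$ lie in $[0,1]$. By \eqref{E}, their sum is at least $\mu m$. Hence at least $\mu m/2$ of them are at least $\mu/2$. The corresponding agents satisfy
\begin{equation}\label{e-degree}
\sum_{k\in H}W_{ik}\ge\frac{\mu N}8.
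\end{equation}
By Lemma \ref{l-elem}(a) and $T/(1+T)\ge1/3$, they reach the level $\zeta_j'$ during the window.

Apply Proposition \ref{p-barrier} again, now at level $\zeta_j'$. At most $(1-\mu/2)m+\mu m/4=(1-\mu/4)m$ agents end below $\zeta_{j+1}$. This completes the induction.

Let $J:=\lceil\frac4\mu\log\frac{4\nu}\mu\rceil$. In window $J$ we have $|H^c|\le2m\le\mu N/(4\nu)$. Condition \eqref{E} for singletons gives $\sum_kW_{ik}\ge\mu N/2$. Hence \eqref{e-degree} now holds for \emph{every} agent. By Lemma \ref{l-elem}, all agents end this window above $\kappa:=\zeta_J'e^{-T/\nu}$.

Finally, $\sum_j\sqrt{\epsilon_j}\le8/\mu$, and $\log(2\nu/\epsilon_j)\le C\log(4\nu/\mu)$ for $j\le J$. This gives
\[
\log\frac1\kappa\le\frac{C\Gamma}{\mu^2}\Big(\nu+\log^2\frac{4\nu}\mu\Big)\le\frac{C\Gamma\nu}{\mu^3}.
\]
The diameter is halved within time $(J+1)T\lceil1/\kappa\rceil\le\exp(C\mu^{-3}\Gamma\nu)$. The nonlinear case follows as in Corollary \ref{c-main}.
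\end{proof}

\subsection{Growing windows and flocking}

\begin{proof}[Proof of Theorem \ref{t-service}(i)]
Fix $t>0$. Replace all weights $M_{ij}$, $i\ne j$, by $1$ after time $t$; this does not change $\D(t)$. Since $T_A$ is increasing, the new weights satisfy \eqref{PE} with window $T:=T_A(t)$ and fraction $\mu/T$.

Let $C$ be the constant of Theorem \ref{t-main}(i). From $\sqrt{\Gamma T}\le\sqrt\Gamma+\sqrt{A\Gamma}\log(1+t)$, the corresponding halving time satisfies
\begin{equation}\label{e-taut}
\tau\le\frac{2Ce^{C\sqrt\Gamma}}\mu\,T_A(t)\,(1+t)^{C\sqrt{A\Gamma}}.
\end{equation}
Choose $c_*:=(4C)^{-2}$. The last exponent is then at most $1/4$, and \eqref{e-decay} gives the result.
\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{t-CS}]
The velocities solve \eqref{e-ODE} with weights $M_{ij}(1+|x_i-x_j|^2)^{-\beta}$. These satisfy \eqref{TS} with the same $K$. In particular $\D_V$ is nonincreasing, so that $\D_X\le r_0(1+t)$ on $[0,t]$.

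We repeat the previous proof, with $\mu$ replaced by $\mu(1+r_0)^{-2\beta}(1+t)^{-2\beta}$. Now $C\sqrt{A\Gamma}\le(1-2\beta)/4$. By \eqref{e-taut}, for $t\ge2$,
\[
\frac t\tau\ge c'\,\frac{t^{3(1-2\beta)/4}}{\log^2t},\qquad c'=c'(K,\mu,\beta,r_0)>0.
\]
This gives the bound on $\D_V$. The bound on $\D_X$ follows from $\D_X(t)\le r_0+\int_0^\infty\D_V$.
\end{proof}

\section{Examples and comparison with the literature}\label{s-ex}

In this section, we prove all the lower bounds with one family of examples. Fix $0<\mu_0<1<K_0$ and $K\ge K_0$. Choose $b\ge2$ with $\frac{b+1}{b-1}\le K_0^{1/4}$, and set
\[
R_0:=K_0^{1/(8b)},\qquad \bar R:=K^{1/(8b)},\qquad \rho:=\Big\lceil\frac8{1-\mu_0}\Big\rceil,\qquad C_1:=\frac4{1-1/R_0}.
\]
Let $\bar\ell:=1$ in case \eqref{TS} and $\bar\ell:=\lfloor\sqrt K\rfloor$ in case \eqref{CB}. The constants $c_i,C_i$ below depend only on $\mu_0,K_0$. For some $c_0>0$,
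\begin{equation}\label{e-c0}
\log\bar R\ge c_0\log(2K),\qquad \bar\ell\log\bar R\ge c_0\Gamma.
\end{equation}

\begin{example}[The conveyor]\label{ex}
Let the integers $h,\ell,n$ and the real number $R$ satisfy
\begin{equation}\label{e-param}
R_0\le R\le\bar R,\quad 1\le\ell\le\min\{h/2,\bar\ell\},\quad \rho h\le n\le2\rho h,\quad N\ge2n,\quad T\ge\frac{C_1n^2\log R}\ell.
\end{equation}

\emph{Groups and slots.} Form two \emph{teams}, each made of $n$ groups of $g:=\lfloor N/(2n)\rfloor\ge N/(4n)$ agents. The groups of a team occupy the slots $1,\dots,n$. Time is divided into \emph{rounds} of length $\Delta:=T/n$. After each round, every group advances cyclically by one slot.

For $j=1,\dots,h$, we call slot $j$ the inbound slot $I_j$, and slot $2h+1-j$ the outbound slot $O_j$. These $2h$ slots form the \emph{chain} of the team. The other groups of both teams, together with the leftover agents, form the \emph{hall}. Each group thus follows the route
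\[
\text{hall},\ I_1,\ I_2,\ \dots,\ I_h,\ O_h,\ \dots,\ O_2,\ O_1,\ \text{hall}.
\]

\emph{Weights.} Any two agents in the hall are linked with weight $1$. To define the links in a chain, write $X\to X'$ when slot $X$ is influenced by slot $X'$, and consider the cycles
\[
I_j\to O_k\to O_{k-1}\to\dots\to O_j\to I_j,\qquad 1\le j\le k\le\min\{j+\ell-1,h\}.
\]
Each arrow leaving an inbound slot lies in exactly one cycle. It receives the weight
\begin{equation}\label{e-theta}
\theta:=\frac{N\log R}{g\,\ell\,\Delta\,(1-R^{1-b})}.
\end{equation}
Each arrow leaving an outbound slot receives $\theta/K$ times the number of cycles containing it. The weight of an arrow is given to all the corresponding pairs of agents. All other weights vanish.

\emph{Solutions.} We consider scalar solutions that are constant on each group, opposite on corresponding groups of the two teams, and zero on the leftover agents. These properties are preserved in time. We denote by $\xi(X)$ the value of the group of the first team that is in slot $X$. The positions in the hall sum to zero, so each of them just decays exponentially. The chain only averages its own values. Hence $\xi\ge0$ is preserved too.
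\end{example}

Define the profile
\[
\psi(I_j):=R^{-(j-1)},\qquad\psi(O_j):=R^{-(j+b)},\qquad\psi:=1\text{ on the slots of the hall}.
\]

\begin{proposition}\label{p-ex}
The weights of Example \ref{ex} lie in $[0,1]$, and are $T$-periodic and $K$-reciprocal. Each link has average at least $(1+\mu_0)/2$ over a period. If $\xi\ge\alpha(1-\psi)$ at the beginning of a period, with $\alpha\ge0$, then at the beginning of the next period
\[
\xi\ge\alpha\,(1-C_2R^{-h/4})\,(1-\psi).
\]
\end{proposition}

\begin{proof}
\emph{Admissibility.} By \eqref{e-param} and $b\ge2$, we have $\theta\le1$. At most $\ell(\ell+1)/2\le\ell^2\le K$ cycles pass through an outbound slot. Hence all weights are at most $1$.

Let $B$ be the matrix that equals $\theta$ times the number of cycles on each arrow of the chains, and $1$ on the links of the hall. It is balanced, and $B/K\le M\le B$. This implies \eqref{CB}. If $\ell=1$, then $B$ is symmetric and \eqref{TS} holds.

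Each agent is outside the hall for at most a fraction $2h/n$ of a period. Each link thus has average at least $1-4/\rho\ge(1+\mu_0)/2$.

\emph{One round.} By linearity, let $\alpha=1$. Let $s\in[0,1]$ be the elapsed fraction of the round. On the chain, $1-\xi$ solves a closed cooperative system $\dot f=\mathcal Lf$. Define
\[
\psi_s(I_j):=R^{-(j-1+s)},\qquad\psi_s(O_j):=R^{-(j+b-s)}.
\]

For an outbound slot, both $\psi_s(I_j)$ and $\psi_s(O_{j-1})$ are at most $R^{b+1}\psi_s(O_j)$. Therefore
\[
\mathcal L\psi_s(O_j)\le\frac{\theta g\ell^2}{KN}(R^{b+1}-1)\,\psi_s(O_j)\le\frac{\log R}\Delta\,\psi_s(O_j)=\frac d{dt}\psi_s(O_j).
\]
The second inequality follows from \eqref{e-theta} and from
\[
\frac\ell K\cdot\frac{R^{b+1}-1}{1-R^{1-b}}\le K^{-1/2}\cdot\frac{b+1}{b-1}\cdot R^{2b}\le1.
\]

For an inbound slot, $\psi_s(O_k)\le R^{1-b}\psi_s(I_j)$ for all $k\ge j$. If $j+\ell-1\le h$, then $\ell$ arrows leave $I_j$, and
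\[
\mathcal L\psi_s(I_j)\le-\frac{\theta g\ell}N(1-R^{1-b})\,\psi_s(I_j)=\frac d{dt}\psi_s(I_j).
\]
For the remaining inbound slots, $\mathcal L\psi_s\le0$ and $\psi_s\le R^{-h/2}$.

It follows that $\psi_s+sR^{-h/2}\log R$ is a supersolution. By comparison, at the end of the round $1-\xi\le\psi_1+R^{-h/2}\log R$ on the chain.

\emph{The shift.} We have $\psi_1(I_j)=\psi(I_{j+1})$ for $j<h$, and $\psi_1(O_j)=\psi(O_{j-1})$ for $j>1$. Moreover $\psi_1(I_h)=R^{-h}$. After the shift, in the slots $2,\dots,2h$ we thus have
\[
\xi\ge1-\psi-(1+\log R)R^{-h/2}\qquad\text{and}\qquad1-\psi\ge1-1/R_0.
\]
In the other slots $\xi\ge0=1-\psi$. Hence $\xi\ge(1-\varepsilon)(1-\psi)$ in all slots, with $\varepsilon:=C_1(1+\log R)R^{-h/2}$.

Since $n\le2\rho h$ and $R\ge R_0$, we have $n\varepsilon\le C_2R^{-h/4}$. If this bound exceeds $1$, there is nothing to prove. Otherwise we iterate over $n$ rounds.
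\end{proof}

\subsection{Sharpness of the rate}

\begin{proof}[Proof of Theorem \ref{t-main}(ii)]
It is enough to obtain the two terms of $\tau_0$ by separate examples. The constant weights $M_{ij}=\mu$ give $\D(t)=e^{-\mu t}\D(0)$, which accounts for the term $1/\mu$.

Let $\Phi_0$ be a large constant, and assume $N>\max\{\Phi_0/\log2,4\rho\}$. If $\Phi\le\Phi_0$, then $T$ is bounded by a constant, and the same example suffices. Assume then $\Phi>\Phi_0$, and set $X:=c_1\Phi$ with $c_1$ small. We choose
\[
\begin{cases}
R:=\bar R,\quad h:=2\lfloor X/(2\log\bar R)\rfloor&\text{if }X\ge2\log\bar R,\\
R:=e^{X/2},\quad h:=2&\text{otherwise,}
\end{cases}
\]
together with $\ell:=\min\{h/2,\bar\ell\}$ and $n:=\rho h$. In both cases $X/2\le h\log R\le X$. By \eqref{e-c0} and the definition of $\Phi$,
\[
h\le\max\Big\{2,\frac{c_1N}{c_0}\Big\},\qquad
\frac{h^2\log R}\ell\le\max\Big\{2X,\frac{X^2}{\bar\ell\log\bar R}\Big\}\le\max\Big\{2c_1,\frac{c_1^2}{c_0}\Big\}\,T.
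\]
Choose first $c_1$ small and then $\Phi_0$ large. Then \eqref{e-param} holds, and $C_2e^{-X/8}\le1/2$.

Start from $\xi=1-\psi$. Since $\D=2\max\xi$, Proposition \ref{p-ex} gives
\[
\D(kT)\ge(1-C_2e^{-X/8})^k\,\D(0)\ge\exp\big(-2C_2e^{-c_1\Phi/8}k\big)\,\D(0).
\]
This is the required solution. Letting $k\to\infty$ in \eqref{e-decay} gives $\tau\ge\tau_0$.
\end{proof}

\begin{remark}[Symmetric failures]
For $\ell=1$, the example can be realized in \eqref{e-NL} with $\lambda_i=1$, \emph{symmetric} $M_{ij}$ and \emph{constant} $\phi_{ij}$. Indeed, the group in $O_j$ is always ahead of the group in $I_j$ by less than $n/2$ slots. Set $\phi_{ij}:=1/K$ if the slot of $i$ is cyclically ahead of the slot of $j$ by less than $n/2$, regardless of the teams, and $\phi_{ij}:=1$ otherwise. Give weight $\theta$ to both directions of each link of the chains. The dynamics of the chains is unchanged, and the two teams still cancel in the hall.
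\end{remark}

\begin{remark}[The assumption $K_0>1$ is needed]\label{r-bal}
For balanced weights, the classical energy argument applies. The variance $V$ satisfies
\[
-\dot V=\frac1{N^2}\sum_{i,j}M_{ij}|x_i-x_j|^2\ge\frac1N\sum_i|\dot x_i|^2.
\]
Let $\mathcal E:=V(0)-V(T)$. The mean over agents of $\max_{[0,T]}|x_i-x_i(0)|^2$ is at most $T\mathcal E$. Under \eqref{PE}, the mean over pairs of $\min_{[0,T]}|x_i-x_j|^2$ is at most $\mathcal E/(\mu T)$. Hence $V(0)\le C(T+1/(\mu T))\mathcal E$, and the variance decays on the polynomial time scale $T^2+1/\mu$. By Theorem \ref{t-main}(ii), no polynomial bound uniform in $N$ holds for any fixed $K>1$.
\end{remark}

\subsection{Sharpness of the level of service}

We now run longer and longer conveyors, with a summable loss.

\begin{proof}[Proof of Theorem \ref{t-service}(ii)]
Let $R:=\bar R$ and $\ell:=\bar\ell$. For $j\ge j_0$, with $j_0$ large depending on $A,K,\mu_0,K_0$, set
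\[
h_j:=2^j+2j+2,\qquad n_j:=\rho\,2^{j+1},\qquad P_j:=\frac{C_1n_j^2\log R}\ell\ge1,\qquad k_j:=\lceil R^{2^j/8}\rceil.
\]
Let $t_{j_0}:=R^{2^{j_0}/16}$ and $t_{j+1}:=t_j+k_jP_j$. Given $t^*$, choose $J\ge j_0$ with $t_{J+1}\ge t^*$, and take $N:=2n_J$.

\emph{The weights.} On $[t_j,t_{j+1}]$, for $j_0\le j\le J$, we run $k_j$ periods of Example \ref{ex} with parameters $h_j,n_j$ and period $P_j$. Conditions \eqref{e-param} hold for $j_0$ large. Before $t_{j_0}$ and after $t_{J+1}$, all links have weight $1$.

At time $t_{j+1}$, for $j<J$, we split each group into two halves. The groups in the slots $I_i,O_i$ with $i>j$ produce $4(h_j-j)=2h_{j+1}$ halves. We use them to fill the new chain. The other halves go to the hall.

\emph{The solution.} Start with value $1$ on the first team and $-1$ on the second. At time $t_{j_0}$ we have $\xi=e^{-t_{j_0}}$.

Suppose that $\xi\ge\alpha_j(1-\psi)$ at time $t_j$. The slots $I_i,O_i$ with $i>j$ have $\psi\le R^{-j}$. By Proposition \ref{p-ex}, at time $t_{j+1}$ their values are at least
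\[
\alpha_{j+1}:=\alpha_j\,(1-C_2R^{-2^j/4})^{k_j}\,(1-R^{-j}).
\]
All other values are nonnegative. Hence $\xi\ge\alpha_{j+1}(1-\psi)$ for the new conveyor.

The series $\sum_jk_jR^{-2^j/4}$ and $\sum_jR^{-j}$ converge. Thus $\alpha_j\ge\delta>0$, with $\delta$ independent of $J$. This gives $\D(t^*)\ge\D(t_{J+1})\ge2\delta=\delta\,\D(0)$.

\emph{The service.} We have $t_j\ge R^{2^j/16}$. By \eqref{e-c0},
\[
P_j=\frac{4C_1\rho^2(2^j\log R)^2}{\ell\log R}\le\frac{C_3}\Gamma\log^2t_j.
\]
A window $[t,t+T_A(t)]$ that ends before $t_{j_0}$ has full service. For $j_0$ large, every other window satisfies $t+T_A(t)\le(1+t)^2$. The periods that it meets then have length at most
\[
\frac{4C_3}\Gamma\log^2(1+t)\le\frac{4C_3}{A\Gamma}\,T_A(t).
\]
Apart from at most two incomplete periods, the window consists of complete periods and of times of full connection. Each link thus has average at least
\[
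\frac{1+\mu_0}2-\frac{8C_3}{A\Gamma}.
\]
This is at least $\mu_0$ if $A\Gamma\ge C_*:=16C_3/(1-\mu_0)$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{t-CS}]
Given $t^*$, take the type-symmetric weights just constructed. Start with all positions at $0$, and with velocities $\pm\varepsilon$ along a fixed direction on the two teams. As $\varepsilon\to0$, the kernel in \eqref{e-CS} tends to $1$ uniformly on $[0,t^*]$. Hence $v/\varepsilon$ converges to the previous solution, and $\D_V(t^*)\ge\frac\delta2\D_V(0)$ for small $\varepsilon$. Since $t^*$ is arbitrary, no function $f(t)\to0$ can work.
\end{proof}

\subsection{Comparison with the literature}

\emph{Without reciprocity.} Moreau \cite{Moreau} and Ancona, Bentaibi and Rossi \cite{ABR} treat general rooted graphs; see also \cite{ABR0} for \eqref{PE}, and \cite{CCP} for excitation that decays in time. Their connectivity hypotheses can be weaker than ours. Under \eqref{PE}, Theorem \ref{t-main}(ii) with $K$ large shows that the exponential dependence on $T$ in \cite{ABR} is unavoidable in general. Theorem \ref{t-main}(i) shows that any fixed reciprocity constant removes it. In all our examples the connectivity graph of \cite{ABR} is complete, so its length is $1$. The slow convergence comes from a long chain that is invisible in that graph.

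\emph{With reciprocity.} Hendrickx and Tsitsiklis \cite{HT} proved convergence under \eqref{CB}. The idea of weighting ordered positions geometrically comes from their work. The ratio of consecutive weights there is $K$, which costs $K^N$. In Section \ref{s-main} the ratio is $e^{\omega/N}$, and reciprocity is used only between agents that are far apart. Martin and Girard \cite{MG} give explicit contraction factors, which deteriorate at least exponentially with $N$. In discrete time, Chazelle \cite{Chazelle} shows that exponential dependence on $N$ does occur for bidirectional averaging. We know of no earlier estimate for $K>1$ that is uniform in $N$ and subexponential in $T$.

\emph{With exact balance.} Energy methods give rates for symmetric weights \cite{BF,BPS}. Chitour, Mason and Prandi \cite{CMP} find the worst rate for persistently excited gradient flows in fixed dimension. For balanced directed weights, \cite{BPS,BS} are restricted to linear dynamics. Moreover, \cite{BPS} needs persistence of the instantaneous algebraic connectivity, and the rate in \cite{BS} comes from a compactness argument. Theorem \ref{t-alg} is explicit, uniform in $N$, and covers nonlinear dynamics.

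Finally, Hendrickx and Olshevsky \cite{HO} showed that a continuum of agents can circulate forever under symmetric interactions. Example \ref{ex} uses a circulation of this kind, combined with unequal weights.

\section{Conclusions}\label{s-concl}

For reciprocal systems under persistent excitation, we have determined the exponent of the worst-case halving time up to a constant factor, when $K$ and $\mu$ stay away from $1$ and $N$ exceeds a constant. For large populations and long windows, it is $\sqrt{\Gamma T}$. This fixes the order $\Gamma^{-1}\log^2t$ of the longest windows compatible with consensus uniformly in $N$. The same order in $t$ holds for type-symmetric Cucker--Smale systems with $\beta<1/2$.

Three questions remain open. We have not identified the constant in the exponent, nor the exact joint dependence on $T$ and a very small $\mu$. Our lower bound degenerates as $K\to1$, where the transition to the polynomial regime of Remark \ref{r-bal} takes place. We have also not treated sparse rooted graphs, for which \eqref{E} does not hold uniformly in $N$.

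\end{document}
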